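# Rooted Node-Disjoint Hop-Constrained Network Design with Metric Weights and Unequal Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a complete graph with metric weights, a root $s$, terminals $t$ with requirements $k_t$, and a common hop limit $L\ge2$, we seek a minimum weight subgraph in which each terminal is joined to $s$ by $k_t$ node-disjoint paths of at most $L$ edges. Let $m$ be the number of distinct requirements after rounding up to powers of two. We give a deterministic polynomial algorithm whose solution respects the hop limit exactly and weighs $O(\min\{L,m\})$ times a flow relaxation of the edge-disjoint problem. In particular, for each fixed $L$ the problem has a constant-factor approximation for arbitrary requirements. We also show that the worst ratio between the node-disjoint and edge-disjoint optima is $\Theta(\min\{L,m\})$. The integrality gap has the same order, even after adding every inequality that is valid for a single terminal.

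*Keywords:* Survivable network, node-disjoint paths, hop constraint, triangle inequality, integrality gap, approximation algorithm

## 1. Introduction

Let $G=(N,E)$ be a complete graph on $n$ nodes with positive edge weights $d$ satisfying the triangle inequality. We are given a root $s$, terminals $T\subseteq N\setminus\{s\}$, an integer $L\ge2$, and integers $1\le k_t\le n-1$ for $t\in T$. The *rooted node-disjoint hop-constrained network design problem* (RNHNDP) asks for a minimum weight edge set containing, for each $t\in T$, $k_t$ distinct $st$-paths of at most $L$ edges, no two of which share an inner node. Its optimum is denoted by $\mathrm{OPT}_N$. When the paths need only be edge-disjoint, the optimum is denoted by $\mathrm{OPT}_E$.

In this work we determine, up to a constant factor, how far $\mathrm{OPT}_N$ can be from $\mathrm{OPT}_E$ and from its flow and single-terminal relaxations. The answer is the smaller of the hop limit and the number of classes of terminals.

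The *class* of $t$ is $\lceil\log_2k_t\rceil$, and $m$ is the number of classes that occur. We write $B(v,r)$ for the closed ball of centre $v$ and radius $r$. A *scale* is one of the numbers $1,2,4,\dots$. Only scales up to a constant multiple of the diameter will matter, so there are polynomially many. We assume without loss of generality that $L\le n$ and that all weights exceed 32. All constants hidden in $O(\cdot)$ are absolute.

In [1], Diarrassouba, Kutucu and Mahjoub study the polytope of the problem with all $k_t=2$, and solve Euclidean instances with $L=3$ by branch-and-cut. They observe that for unit weights, the rooted edge-disjoint solution of Huygens et al. [2] is already node-disjoint. They also use the triangle inequality to restrict the use of Steiner nodes in rooted solutions. This suggests asking what node-disjointness costs under general metric weights.

For metric weights and $k_t=1$, Althaus et al. [3] give an $O(\log n)$-approximation. Kantor and Peleg [4] obtain a factor that is constant for fixed $L$ but exponential in $L$, and Böhm et al. [5] treat tree-like metrics. Without hop limits, Cheriyan and Vetta [6] obtain a constant factor for equal requirements and a factor logarithmic in the largest requirement in general. The case $L=2$ is close to fault-tolerant facility location, where Guha, Meyerson and Munagala [7] give a constant factor for unequal requirements. For non-metric weights, the algorithms of Chekuri and Jain [8] and of Gholami and Hajiaghayi [9] lose logarithmic or polylogarithmic factors in both the weight and the hop limit.

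We use the following *flow relaxation*. Choose $x\in\mathbb R^E$ and, for each terminal, a random $st$-path $P_t$ such that

$$k_t\Pr[e\in P_t]\le x(e)\qquad\text{for all } t\in T,\ e\in E,\tag{1.1}$$
$$\mathbb E|P_t|\le L\qquad\text{for all } t\in T,\tag{1.2}$$
$$0\le x(e)\le1\qquad\text{for all } e\in E.\tag{1.3}$$

Let $z$ be the minimum of $\sum_e d(e)x(e)$. In arc flow variables this is a linear program of polynomial size, and flow decomposition gives distributions supported on polynomially many paths. Clearly $z\le\mathrm{OPT}_E\le\mathrm{OPT}_N$.

**Theorem 1.** *A solution of the RNHNDP of weight $O(\min\{L,m\})\,z$ can be computed in deterministic polynomial time.*

Let $\Pi_t$ be the convex hull of the incidence vectors of the edge sets that are feasible for the single terminal $t$. Every point of $\bigcap_t\Pi_t$ is feasible for the flow relaxation. It also satisfies all single-demand inequalities, such as the cut, node-cut, path-cut and jump inequalities of [1] when $k_t=2$.

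**Theorem 2.** *For $m\ge16$ and $L\ge m+2$, there is an instance with $m$ classes in which $\mathrm{OPT}_E$, and the weight of some point of $\bigcap_t\Pi_t$, are both at most $(12/m)\,\mathrm{OPT}_N$.*

**Corollary 3.** *Over the instances with hop limit $L$ and at most $m$ classes, the supremum of the ratio of $\mathrm{OPT}_N$ to each of $z$, $\mathrm{OPT}_E$ and the optimum over $\bigcap_t\Pi_t$ is $\Theta(\min\{L,m\})$.*

**Proof.** The upper bound is Theorem 1. For the lower bound, apply Theorem 2 with $\min\{m,L-2\}$ classes if this number is at least 16. Otherwise use that the ratios are at least 1. ■

The constant in Theorem 1 is very large, and no attempt is made to reduce it. Theorem 2 concerns these lower bounds and is not a hardness result.

The paper is organized as follows. Section 2 gives two labelling lemmas. In Section 3 we pack trees of depth $L$ for all large requirements at once, and in Section 4 we treat a single class. In Section 5 we turn the trees into node-disjoint paths and prove Theorem 1. Section 6 proves Theorem 2, and Section 7 gives concluding remarks. Until Section 6, $x$ is an optimal solution of the flow relaxation.

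## 2. Labelling Lemmas

### 2.1. Distinct Labels in Balls

Consider a finite multiset of nodes, whose elements are called *tokens*. A *request* $(t,r,q)$ consists of a node $t$, a power $r$ of 4, and an integer $q$ such that $B(t,r)$ contains at least $q$ tokens. The request provides a list of at least $q$ labels for each token of $B(t,r)$.

Initially no token is labelled. Treat the requests by increasing $r$, and for equal $r$ by nonincreasing $q$. As in the filtering used for facility location [10], skip a request if an earlier unskipped request of the same radius has its centre within $4r$. Otherwise, while $B(t,2r)$ contains fewer than $q$ distinct labels, perform the following *step*.

> Choose a token of $B(t,r)$ that is unlabelled or shares its label with another token of $B(t,r)$. Give it a label from its list that does not occur in $B(t,2r)$.

A step is always possible, and it increases the number of labels in $B(t,2r)$ by one.

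**Lemma 4.** *At all times after the requests of radius $r$ have been treated, $B(t,6r)$ contains at least $q$ distinct labels for every request $(t,r,q)$.*

**Proof.** When an unskipped request has been treated, fix a set $W$ of $q$ tokens of $B(t,2r)$ with distinct labels. No later request of the same radius relabels a token of $W$. If a request $(t',r',q')$ with $r'\ge4r$ relabels a token of $W$, then $W\subseteq B(t',2r')$, so the new label does not occur in $W$. Hence the labels of $W$ remain distinct. A skipped request uses the set $W$ of the request that caused it to be skipped. ■

### 2.2. Fractional Supplies

**Lemma 5.** *Let $\nu$ be a nonnegative measure on a node set $V$, and let each $y\in V$ have a list $\Lambda(y)$ of labels. One can choose at most $2\nu(V)$ pairs $(y,\lambda)$ with $\lambda\in\Lambda(y)$ so that, for every $t\in V$ and every scale $r$, one of the following holds.*

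1. *The chosen pairs with $y\in B(t,32r)$ have at least $\lfloor\nu(B(t,r))\rfloor$ distinct labels.*
2. *For some $y\in B(t,32r)$, all pairs $(y,\lambda)$ with $\lambda\in\Lambda(y)$ are chosen.*

*The running time is polynomial in the input size and $\nu(V)$.*

**Proof.** Repeatedly take a ball of smallest radius with remaining mass at least 1, remove one unit of mass from it, and put a token at its centre. This creates at most $\nu(V)$ tokens. Once the radii up to $r$ are exhausted, $B(t,r)$ has remaining mass below 1. Hence $B(t,2r)$ contains at least $\lfloor\nu(B(t,r))\rfloor$ tokens.

Now consider the balls whose radius is a power of 4. Call such a ball *heavy* if it contains a token $y$ with $|\Lambda(y)|$ at most the number of tokens in the ball. Scan the heavy balls by increasing radius, keeping each one that is disjoint from those already kept. For each kept ball, choose all pairs of its token $y$. This uses at most $\nu(V)$ pairs, and each heavy ball of radius $r'$ has such a token within $3r'$ of its centre.

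Every other ball is a request, with $q$ its number of tokens. The final labelling of Lemma 4 gives at most $\nu(V)$ further pairs. To conclude, consider $B(t,r')$, where $r'\in\{2r,4r\}$ is a power of 4. ■

## 3. Packing Hop-Constrained Trees

### 3.1. Routings and Stations

Let $V\ni s$ be a node set, in which all balls are now taken. Let some terminals of $V$ have positive integer demands $w_t$. A *routing* consists of random $st$-walks $P_t$ in $V$ with $\mathbb E|P_t|\le L$, and of a measure $\mu_\rho$ on $V$ for each scale $\rho$, such that

$$w_t\Pr[P_t\text{ has an edge longer than }\rho\text{ with its head in }W]\le\mu_\rho(W)\tag{3.4}$$

for all $t$, $\rho$ and $W\subseteq V$. Put $\|\mu\|=\sum_\rho\rho\,\mu_\rho(V)$. Let $f_t(r)$ be the expected number of edges that $P_t$ traverses until it first reaches $B(t,r)$.

A *station* is a node together with a *reach* and an integer *capacity*. Its *price* is the product of these two numbers. Several stations may sit at one node. A set of stations is *adequate* if, for each terminal $t$ and scale $r$ with $d(s,t)>32r$, one of the following holds using stations of capacity at least $w_t$.

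- **(a)** Some station in $B(t,32r)$ has reach at least $2000r$.
- **(b)** There are a scale $R>r$ and stations $v_1,\dots,v_p$ with $1\le p\le f_t(r)-f_t(R)$, such that $B(t,32R)$ is within reach of $v_1$, each $v_l$ is within reach of $v_{l+1}$, and $v_p\in B(t,32r)$.

### 3.2. Growing the Trees

A *lane* is a tree rooted at $s$ of depth at most $L$. Lanes may overlap, and their weights are added.

**Theorem 6.** *Given a routing, an adequate set of stations of total price $S$, and an integer $K\ge\max_tw_t$, one can construct $K$ lanes such that each terminal $t$ lies in at least $w_t-L$ of them. Their total weight is $S+O(L\|\mu\|)$. If all demands are equal, it is $S+O(\|\mu\|)$.*

**Proof.** Each lane starts as $\{s\}$ and grows in rounds $i=1,\dots,L$. During a round, distances to a lane refer to its nodes at the start of the round. A node added to a lane is joined to the nearest of these nodes, unless it is already present. Round $i$ has two parts.

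First, each station adds its node to lanes within its reach, as long as the number of lanes containing that node is below its capacity.

Second, we do the following for each scale $\rho\ge32$. Call $y$ *active* if some terminal $t\in B(y,\rho)$ has $f_t(\rho)<i+1$, while no terminal $t'\in B(y,\rho)$ with $w_{t'}\ge w_t$ has $f_{t'}(\rho)\le i-1$. Let $\nu$ be the restriction of $\mu_{\rho/2}$ to the active nodes. Let $\Lambda(y)$ be the set of lanes whose distance from $y$ lies in $(33\rho,69\rho]$. Apply Lemma 5, and add $y$ to $\lambda$ for each chosen pair $(y,\lambda)$.

The first parts cost at most $S$ in total. The second part costs at most $138\rho\,\nu(V)$ for each scale. At a given scale a node is active in at most $L$ rounds. For equal demands it is active only if $i-1<\min_{t\in B(y,\rho)}f_t(\rho)<i+1$, and hence in at most two rounds. This gives both weight bounds.

We show by induction that after round $i$, for every terminal $t$ and scale $r$, the number of lanes meeting $B(t,32r)$ is at least

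$$w_t\min\{1,\;i+1-f_t(r)\}-i.\tag{3.5}$$

For $i=L$ and $r=1$ this proves the theorem, since $B(t,32)=\{t\}$.

The claim is trivial if $d(s,t)\le32r$ or $f_t(r)\ge i+1$. This covers $i=0$, because $f_t(r)\ge1$ when $s\notin B(t,r)$. Assume that neither condition holds.

*Case 1. Condition (b) holds.* Then $p\le i$. The bound (3.5) for round $i-p$ and scale $R$ is at least the bound we need. In the next $p$ rounds, the stations $v_1,\dots,v_p$ successively receive at least the required number of lanes.

*Case 2. Condition (a) holds.* Say that a lane *succeeds* if it meets $B(t,32r)$ after round $i$. We are done if the station in (a) is full, or if every lane succeeds. Otherwise all lanes within $34\cdot32r$ of $t$ succeed. Let $\rho\ge32r$ be the largest scale such that all lanes within $34\rho$ of $t$ succeed.

Some failing lane has distance in $(34\rho,68\rho]$ from $t$, and so belongs to $\Lambda(y)$ for all $y\in B(t,32r)$. Thus the second alternative of Lemma 5 is excluded at scale $\rho$. By the first, at least $\nu(B(t,r))-1$ lanes at distance more than $32\rho$ from $t$ succeed.

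Suppose some terminal $t'\in B(t,2\rho)$ has $w_{t'}\ge w_t$ and $f_{t'}(\rho)\le i-1$. By induction, at least $w_t-(i-1)$ lanes are within $32\rho$ of $t'$. They all succeed, and we are done.

Otherwise $f_t(\rho)>i-1$, and every node of $B(t,r)$ is active because $f_t(\rho)\le f_t(r)<i+1$. By Markov's inequality, with probability at least $1-f_t(r)+f_t(\rho)$ the first node of $P_t$ in $B(t,\rho)$ already lies in $B(t,r)$. This node is not $s$, and it is entered by an edge longer than $\rho/2$. By (3.4),

$$\nu(B(t,r))\ge w_t\bigl(1-f_t(r)+f_t(\rho)\bigr).$$

By induction, at least $w_t(i-f_t(\rho))-(i-1)$ lanes are within $32\rho$ of $t$, and these also succeed. The two sets of lanes are disjoint, and their sizes add up to at least (3.5). ■

### 3.3. Large Requirements

**Corollary 7.** *One can compute lanes of total weight $O(Lz)$ such that each terminal with $k_t\ge L$ lies in at least $k_t$ of them.*

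**Proof.** Keep only these terminals. Take $V=N$, $w_t=2k_t$, $K=\max_t w_t$ and the paths of the relaxation. Let $\mu_\rho(v)$ be twice the sum of $x(e)$ over the edges at $v$ longer than $\rho$. This is a routing with $\|\mu\|\le8z$.

For each scale $r$, scan the terminals with $d(s,t)>32r$ by nonincreasing $k_t$. Keep each one that is farther than $2r$ from those already kept. At each kept terminal $v$, put a station of reach $2000r$ and capacity $2k_v$. Then (a) always holds.

The sum of $\min\{d(e),r\}$ over the edges of $P_v$ with an end in $B(v,r)$ is at least $r$. By (1.2), the edges shorter than $r/(2L)$ contribute at most $r/2$ in expectation. Therefore

$$\frac{k_vr}{2}\le\sum_{e\cap B(v,r)\ne\emptyset,\ d(e)\ge r/(2L)}x(e)\min\{d(e),r\}.$$

For each $r$ these balls are disjoint. Also $\sum_{r\le2Ld(e)}\min\{d(e),r\}=O(d(e)\log L)$. Thus $S=O(z\log L)$. Apply Theorem 6, and note that $2k_t-L\ge k_t$. ■

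## 4. Terminals of a Single Class

In this section, $V$ consists of $s$ and the terminals of one class, and $k$ is their smallest requirement. Let $M$ be the weight of a minimum spanning tree of $V$. The vector $x/k$ gives value at least 1 to every cut that separates two nodes of $V$. Goemans and Bertsimas [11] showed that a minimum spanning tree of $V$ in the metric weighs at most twice any such vector. Hence $M\le2z/k$.

We shall remove the factor $\log L$ from the price of the stations. The guiding idea is that a short connected set resembles a line at most places and scales. It comes from the travelling salesman theorem of Jones [12] and its metric versions, see David and Schul [13]. The forms needed here are proved below.

### 4.1. Removing Steiner Nodes

**Lemma 8.** *There is a routing in $V$ with all $w_t=1$ and $\|\mu\|\le60z/k$.*

**Proof.** For $v\in N$, let $\varphi(v)$ be a nearest node of $V$ and put $\eta(v)=d(v,\varphi(v))$. For an arc $uv$, let $a(uv)=\min\{1,4d(u,v)/\eta(v)\}$, with $a(uv)=1$ if $\eta(v)=0$.

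Write $P_t=v_0\dots v_p$, and let $A_j$ be the sum of $a$ over its first $j$ arcs. Take an independent uniform $\theta\in[0,1)$. Select $v_0$ and every $v_j$ with $\lfloor A_j+\theta\rfloor>\lfloor A_{j-1}+\theta\rfloor$. Given the path, $v_j$ is selected with probability $a(v_{j-1}v_j)$. The images of the selected nodes under $\varphi$ form an $st$-walk with at most $p$ edges.

Let $v_i,v_j$ be consecutive selected nodes, and put $uv=v_{j-1}v_j$. Let $\ell$ be the weight of the path from $v_i$ to $u$. The values of $a$ on this path sum to less than 1, so $\ell\le(\eta(u)+\ell)/4$. Thus $\ell\le(\eta(v)+d(u,v))/3$, and

$$d(\varphi(v_i),\varphi(v))\le2d(v_i,v)+2\eta(v)\le3\bigl(\eta(v)+d(u,v)\bigr).$$

So (3.4) holds if each arc $uv$ contributes $a(uv)x(uv)/k$ to $\mu_\rho(\varphi(v))$ for every scale $\rho<3(\eta(v)+d(u,v))$. Each of the two arcs of an edge $e$ then contributes at most $30d(e)x(e)/k$ to $\|\mu\|$. ■

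The new walks have polynomially many outcomes, so the values $f_t(r)$ can be computed.

### 4.2. Crowded Points

For each scale $r$, fix a maximal set $V_r\subseteq V$ with pairwise distances greater than $r$. For $C\ge1$, call $(v,r)$ *$C$-crowded* if $v\in V_r$ and $B(v,Cr)$ contains more than $24C$ points of $V_r$.

**Lemma 9.** *The sum of $r$ over the $C$-crowded pairs $(v,r)$ is $O(CM\log 2C)$.*

**Proof.** Embed $V$ isometrically in $\ell_\infty$, and draw a minimum spanning tree with straight segments. Let $\mathcal H(\delta)$ be the infimum of the sum of diameters over the finite covers of this drawing by sets of diameter at most $\delta$. The function $\mathcal H$ is nonincreasing and takes values in $[0,M]$.

Fix $r$. While some ball $B(v,Cr)$ with $v\in V_r$ contains more than $24C$ ungrouped points of $V_r$, make these points a group. Let $g$ be the final number of grouped points. Each ungrouped crowded point is within $Cr$ of a grouped point, and each grouped point has at most $24C$ ungrouped points that close. So at most $(24C+1)g$ points are crowded.

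Take a cover by sets of diameter at most $r/4$. For a grouped point $v$, the sets meeting the $\ell_\infty$-ball of radius $r/4$ around $v$ have total diameter at least $r/4$, since the drawing is connected. No set meets two such balls. For each group, replace these sets by their union, which has diameter at most $3Cr$. This saves at least $gr/4-3Cr\cdot g/(24C)=gr/8$. Hence

$$gr/8\le\mathcal H(r/4)-\mathcal H(3Cr).$$

Summed over all scales, the right-hand side is $O(M\log2C)$. ■

### 4.3. Straightening

A *mark* is a pair $(w,h)$, where $w\in V$ is its centre and the scale $h$ is its height.

**Lemma 10.** *One can compute a set of marks of total height $O(M)$, containing $(v,1)$ for all $v\in V$, with the following property. Let $t\in V$, and let $R\le\operatorname{diam}V$ be a scale. Suppose no mark of height in $[R,2^{16}R]$ is centred in $B(t,2^{16}R)$. Put*
$$\gamma_R(u)=\max\{h-d(u,w)/20:\ (w,h)\text{ a mark},\ h\le2^{16}R\}.$$
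*Then there is $\pi:B(t,R)\to\mathbb R$ with $\pi(t)=0$ such that, for all $u,y\in B(t,R)$,*
$$d(u,y)\le|\pi(u)-\pi(y)|+4(\gamma_R(u)+\gamma_R(y)),$$
$$|\pi(u)-\pi(y)|\le4d(u,y)+16(\gamma_R(u)+\gamma_R(y)).$$

**Proof.** We maintain a set of marks and a tree $F$ on a subset of $V$. Let $\gamma(u)$ be the maximum of $h-d(u,w)/20$ over the current marks. This function is $\frac1{20}$-Lipschitz. The invariant is that each $u\in V$ is within $\gamma(u)$ of a node of $F$. We start with the marks $(v,1)$ and a minimum spanning tree.

Suppose that $a$ stays in $F$, that $h\ge\gamma(a)$, and that some nodes of $B(a,5h)$ are removed from $F$. Adding the mark $(a,8h)$ then restores the invariant. Indeed, a point $u$ that relied on a removed node has $d(u,a)\le6h+d(u,a)/20$. So $d(u,a)<7h$, which is less than the new value of $\gamma(u)$.

*The stages.* We run stages $\Delta=1,16,16^2,\dots$. At the start of stage $\Delta$, all heights are at most $4\Delta$.

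For a node $a$ of $F$ and a scale $h$ with $\gamma(a)\le h\le\Delta$, a *move* deletes at most two edges, adds at most one edge of weight at most $h$, and possibly discards one component contained in $B(a,5h)\setminus\{a\}$. The result must be a tree that is lighter by at least $h$. The move adds the mark $(a,8h)$. We perform moves until none is possible. Each multiplies $\gamma(a)$ by at least 8, so there are polynomially many.

A *branch at $a$* is a component of $F-a$ together with its edge to $a$. Its *depth* is its largest tree distance from $a$. Call an edge $uv$ *main* if the branch at $u$ through $v$ and the branch at $v$ through $u$ both have depth greater than $\Delta$. An edge lying between two main edges is main, so the main edges form a subtree, the *spine*.

If there is no main edge, orient each edge towards an end at which its branch has depth at most $\Delta$, and take a sink as the spine. In both cases, a branch at a spine node that begins with a non-main edge has depth at most $\Delta$. Call such a branch a *twig*.

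A twig at $a$ has depth less than $2\gamma(a)$. Otherwise deleting it would be a move, with $h$ the largest scale not exceeding its depth. Consequently each $u\in V$ has a spine node $\bar u$ with

$$d(u,\bar u)\le4\gamma(u),\qquad\gamma(\bar u)\le2\gamma(u).\tag{4.6}$$

A *fork* is a node of degree at least 3 in the spine. If there are forks, the stage ends as follows. Add the mark $(w,\Delta)$ at every fork $w$. Simultaneously for all spine leaves $v$ whose spine edge $uv$ has weight at most $\Delta$, delete the branch at $u$ through $v$ and add the mark $(u,64\Delta)$. These branches have depth at most $2\Delta$, the nodes $u$ survive, and $\gamma\le8\Delta$ beforehand. So the invariant is kept.

*The total height.* Each move saves $h$, and each deleted branch saves more than $\Delta$. Their marks therefore have total height $O(M)$. There are fewer forks than spine leaves, and each spine leaf either causes a deletion or has a spine edge longer than $\Delta$. Charge $\Delta$ to that deletion or edge. Over all stages an edge is charged at most twice its weight, and the edges that ever belong to $F$ weigh at most $2M$ in total. Finally $|V|\le M$, which accounts for the initial marks.

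*The map $\pi$.* Let $\Delta$ be the least power of 16 with $\Delta\ge32R$, so that $\Delta\le256R$. Consider $F$ and $\gamma$ after the moves of this stage. Then $\gamma\le\gamma_R$. By the hypothesis, $\gamma<R$ on $B(t,R)$, and $B(t,37R)$ contains no fork.

Let $a,b$ be spine nodes in $B(t,5R)$, and let $h$ be the least scale with $h\ge\max\{d(a,b),\gamma(a)\}$. Then $h\le16R$. We claim that their tree distance is at most $2h$.

If not, follow the spine from $a$ towards $b$ until weight $2h$ is first reached. The inner nodes of this subpath are not forks, and they and their twigs lie in $B(a,5h)$. Delete the first and last edges of the subpath, discard what lies between them, and add $ab$. This is a move, a contradiction.

The spine paths between the nodes $\bar u$, for $u\in B(t,R)$, therefore stay in $B(t,37R)$. Their union has no fork, so it is a path. Let $\pi(u)$ be the signed position of $\bar u$ on this path, measured from $\bar t$. The claim gives

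$$d(\bar u,\bar y)\le|\pi(u)-\pi(y)|\le4\max\{d(\bar u,\bar y),\gamma(\bar u)\},$$

and (4.6) yields both inequalities. ■

### 4.4. Adequate Stations

**Theorem 11.** *For a routing in $V$ with unit demands, one can compute an adequate set of stations of capacity 1 and total reach $O(M+\|\mu\|)$.*

**Proof.** Take the marks of Lemma 10, all 224-crowded pairs, and the pairs $(s,h)$ with $h\le2\operatorname{diam}V$. Their total height is $O(M)$.

We add marks that depend on $\mu$. Give each pair $(v,\rho)$ with $v\in V_\rho$ a parent $(v',2\rho)$, where $v'\in V_{2\rho}$ and $d(v,v')\le2\rho$. The *mass* of $(v,\rho)$ is 0 if it is 224-crowded, and $\mu_\rho(B(v,112\rho))$ otherwise. At each scale the balls of uncrowded pairs have bounded overlap. So the sum of $\rho$ times the mass, over all pairs, is $O(\|\mu\|)$.

Let $\Phi$ assign to each pair eight times the total mass of itself and its ancestors. Mark a pair if $\lfloor\Phi+\theta\rfloor$ differs at the pair and at its parent. For uniform $\theta\in[0,1)$, the expected total height of these marks is $O(\|\mu\|)$. Fix the best of the polynomially many distinct outcomes.

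The ancestor of $(y,1)$ at scale $\rho$ is centred within $2\rho$ of $y$. Hence, for every $y\in V$ and every interval $I$ of scales,

$$\sum_{\rho\in I}\mu_\rho(B(y,110\rho))\ge\tfrac18\ \Longrightarrow\ \text{some mark }(w,\rho)\text{ has }\rho\in I,\ d(y,w)\le2\rho.\tag{4.7}$$

Put $J=2^{12}$, $\varepsilon=2^{-14}$ and $Q=2^{31}$. Call $(v,\rho)$ *$C$-near* if some mark $(w,h)$ has $\rho/C\le h\le C\rho$ and $d(v,w)\le C\rho$. For each $Q^3$-near pair $(v,\rho)$ with $v\in V_\rho$, put a station of reach $Q^3\rho$ at $v$.

A mark produces stations at $O(1)$ scales. At each of these scales, either it produces $O(1)$ stations or all of them are $2Q^3$-crowded. By Lemma 9, the total reach is $O(M+\|\mu\|)$.

Fix $t$ and $r$ with $d(s,t)>32r$. If $(t,\rho)$ is $Q$-near for some scale $\rho\in[r,2Qr]$, then a point of $V_r$ within $r$ of $t$ gives (a). Otherwise let $R\ge2Qr$ be the largest scale such that none of $(t,r),(t,2r),\dots,(t,R)$ is $Q$-near. The marks at $s$ show that $R$ exists and that $R<d(s,t)$. We prove (b) in three steps.

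*Step 1: the geometry of $B(t,R)$.* Let $\sigma(u)$ be the maximum of $h-\varepsilon d(u,w)$ over the marks with $h\le2^{16}R$. This function is $\varepsilon$-Lipschitz, and $\sigma\ge\gamma_R\ge1$. Lemma 10 applies, and gives for $u,y\in B(t,R)$

$$|\pi(u)-\pi(y)|\le5d(u,y)+32\sigma(y),\qquad d(u,y)\le2|\pi(u)-\pi(y)|+10\sigma(y).\tag{4.8}$$

If $u\in B(t,R)$, and $(w,h)$ is a mark with $h\le2^{16}R$ and $d(u,w)\le h/\varepsilon$, then

$$h\le\max\{r,d(t,u)\}/Q.\tag{4.9}$$

Indeed, suppose $h\ge r/Q$ and put $\rho=\min\{Qh,R\}$. Since $(t,\rho)$ is not $Q$-near, $d(t,w)>Q\rho$. But $d(t,w)\le R+2^{30}R\le QR$, so $\rho=Qh$. Thus $d(t,u)>Q^2h-h/\varepsilon\ge Qh$.

In particular, $\sigma\le R/Q$ on $B(t,R)$, and $\sigma(t)\le r/Q$. Also, (4.7) and the definition of $\sigma$ give

$$\sum_{2\sigma(y)<\rho\le R}\mu_\rho(B(y,110\rho))<\tfrac18\qquad\text{for all }y\in B(t,R).\tag{4.10}$$

*Step 2: the walk $P_t$ uses short edges.* Stop $P_t$ at its first node in $B(t,r)$, and let $P'$ be the maximal final part lying in $B(t,R)$. Then $\mathbb E|P'|\le f_t(r)-f_t(R)$.

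If $P'$ starts in $B(t,R/2)$, it is entered by an edge longer than $R/2$. By (3.4) and (4.10), this has probability below $1/8$. Otherwise, by (4.8), $P'$ starts with $|\pi|\ge R/5$ and ends with $|\pi|\le6r$. After possibly replacing $\pi$ by $-\pi$, it goes from $\pi\ge R/5$ to $\pi\le6r$ with probability at least $7/16$.

An ordered pair $(u,y)$ in $B(t,R)$ *crosses* $\xi$ if $\xi$ lies in the closed interval between $\pi(u)$ and $\pi(y)$. It is *short* if $d(u,y)\le4\sigma(y)$, and *long* otherwise.

Fix $\xi$. If some long pair crosses $\xi$, let $(u_0,y_0)$ be one of least weight. A long crossing pair $(u,y)$ of weight $\ell$ has $|\pi(y)-\xi|\le13\ell$, and therefore $d(y,y_0)\le55\ell$. The scale $\rho$ with $\rho<\ell\le2\rho$ satisfies $2\sigma(y_0)<\rho\le R$ and $y\in B(y_0,110\rho)$. By (3.4) and (4.10), $P'$ has a long edge crossing $\xi$ with probability below $1/8$. Hence

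$$\Pr[P'\text{ has a short edge crossing }\xi]\ge\tfrac14\qquad\text{for all }\xi\in[6r,R/5].\tag{4.11}$$

A short edge $(u,y)$ has $|\pi(u)-\pi(y)|\le52\sigma(y)$. So each such $\xi$ has a node $y_\xi\in B(t,R)$ with $|\pi(y_\xi)-\xi|\le52\sigma(y_\xi)$. By (4.8), $y_\xi\in B(t,R/2)$.

*Step 3: the stations are faster than the walk.* Let $v_1\in V_{R/Q}$ be within $R/Q$ of $y_{R/6}$. Since $(t,2R)$ is $Q$-near, $v_1$ has a station of reach $Q^2R$, which covers $B(t,32R)$. Moreover $R/8\le\pi(v_1)\le R/5$.

Suppose $v=v_l\in B(t,R)$ has been chosen and $12r<\pi(v)\le R/5$. Let $(w,h)$ attain $\sigma(v)$. Then $\sigma(v)\le h$ and $d(v,w)\le h/\varepsilon$. By (4.8) and (4.9), $h\le3\pi(v)/Q$. Put $\xi=\pi(v)-Jh$, so that $\xi\ge6r$.

Consider any $y\in B(t,R)$ for which $\pi(y)$ is within $52\sigma(y)$ of $[\xi,\pi(v)]$. By (4.8), $d(v,y)\le2Jh+114\sigma(y)$. The Lipschitz property then gives $\sigma(y)\le2h$.

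Choose $v_{l+1}\in V_h$ within $h$ of $y_\xi$. It lies in $B(t,R)$ and satisfies

$$|\pi(v_{l+1})-\xi|\le173h,\qquad d(v,v_{l+1})\le3Jh,\qquad d(w,v_{l+1})\le7Jh.$$

Thus $\pi(v_{l+1})>0$, and $v_{l+1}$ has a station of reach $Q^3h$, which covers $v$.

Consider the eight points $\pi(v)-300jh$ for $j=1,\dots,8$. A short edge crossing one of them changes $\pi$ by at most $104h$. It therefore crosses only one, and its interval lies strictly between $\pi(v_{l+1})$ and $\pi(v_l)$. By (4.11), the expected number of edges of $P'$ whose interval lies there is at least 2.

The construction stops at some $v_p$ with $0<\pi(v_p)\le12r$, and so $d(t,v_p)\le32r$. We have $p\ge2$, since $R/8>12r$. Therefore

$$p\le2(p-1)\le\mathbb E|P'|\le f_t(r)-f_t(R),$$

which proves (b). ■

**Corollary 12.** *For each class, one can compute lanes of total weight $O(z)$ such that each terminal $t$ of the class lies in at least $k_t$ of them.*

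**Proof.** Apply Lemma 8 and Theorem 11. Multiply the demands, measures and capacities by $K=2nL$. Theorem 6 gives $K$ lanes of total weight $O(Kz/k)$, and each terminal misses at most $L$ of them. So at least $K/2$ lanes contain the whole class, and the lightest of these weighs $O(z/k)$. Take $2k$ copies of it. ■

## 5. Rounding Algorithm

### 5.1. From Lanes to Node-Disjoint Paths

**Theorem 13.** *Given lanes of total weight $\Gamma$ such that each terminal $t$ lies in at least $k_t$ of them, one can compute a solution of the RNHNDP of weight $O(\Gamma+z)$.*

**Proof.** For each $t$, choose $k_t$ lanes containing it. Let $a_t$ be the total weight of the edges from $t$ to its parent in these lanes. Then $\sum_ta_t\le\Gamma$.

From now on, regard each lane as an abstract tree whose vertices have positions in $N$. Delete the vertices of depth $L$. Give each vertex of depth at most $L-2$, including the root, a new leaf child at its own position. Then duplicate every lane.

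Let $r_t$ be the least power of 4 with $r_t\ge2a_t/k_t$. At least half of the chosen parent edges of $t$ have weight at most $r_t$. So at least $k_t$ lanes now have a leaf within $r_t$ of $t$.

*Labelling the nodes.* Put one token at each node other than $s$, and use lanes as labels. For powers $r\ge r_t$ of 4, put
$$q_t(r)=\min\{k_t,\ |B(t,r)\setminus\{s\}|\},$$
and set $q_t(r_t/4)=0$. Make the requests $(t,r,q_t(r))$, up to the first $r$ with $q_t(r)=k_t$. Their lists consist of the lanes having a leaf within $r_t$ of $t$. Run the procedure of Section 2.1.

Put $b_t=\sum_r r\,(q_t(r)-q_t(r/4))$. Let $\beta_t$ be the sum of the $k_t-1$ smallest distances from $t$ to $N\setminus\{s,t\}$. Then $b_t\le8a_t+4\beta_t$. By (1.1) and (1.3), the edges from $t$ to $N\setminus\{s,t\}$ carry total value at least $k_t-1$, and each carries at most 1. Hence $\sum_t\beta_t\le2z$, and $\sum_tb_t=O(\Gamma+z)$.

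By Lemma 4 at radius $r/4$, the request of $t$ with radius $r$ makes at most $q_t(r)-q_t(r/4)$ steps. When such a step gives a node the label $\lambda$, let that node *hold* a leaf of $\lambda$ within $r_t$ of $t$. The node releases any leaf it held before.

The chosen leaf is not held by another node. Indeed, a holder assigned at a radius at most $r/4$ would lie in $B(t,2r)$. A holder assigned at radius $r$ would come from a request centred within $2r$ of $t$, hence from the same request. In both cases $\lambda$ would already occur in $B(t,2r)$.

*Building disjoint trees.* At the end, move each held leaf to its holder, and delete all vertices with no held leaf in their subtree. The total weight is then at most $2\Gamma+2\sum_tb_t$.

We now use the lifting argument of Wang, Jiang and Lawler [14]. Move each inner vertex other than the root to the leaf below it that is nearest in the tree. Break ties so that a vertex takes the leaf of one of its children.

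An edge from a parent to a child either collapses, or gets weight at most twice that of the tree path from the parent to the child's leaf. These paths are edge-disjoint over the edges that do not collapse. So the weight at most doubles. Each lane $\lambda$ now uses only $s$ and nodes labelled $\lambda$, and it reaches all of these nodes within $L-1$ edges.

Finally, join each terminal $t$ to $k_t$ nodes with distinct labels and least total distance, where $t$ itself may be one of them. By Lemma 4, this costs at most $6b_t$. We obtain $k_t$ walks of at most $L$ edges, which we shorten to $st$-paths. Their inner nodes have a different label for each path. Only the path belonging to the label of $t$ can be the single edge $st$. So the paths are distinct and node-disjoint. ■

### 5.2. Proof of Theorem 1

> **Algorithm 1: Rounding for the RNHNDP**
>
> 1. Solve the flow relaxation.
> 2. If $m\le L$, apply Corollary 12 to every class.
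> 3. Otherwise apply Corollary 7, and apply Corollary 12 to each class containing a requirement below $L$.
> 4. Apply Theorem 13 to all the lanes obtained.

Step 2 gives lanes of weight $O(mz)$. Step 3 uses Corollary 12 only $O(\log L)$ times, and so gives lanes of weight $O(Lz)$. In both cases each terminal $t$ lies in at least $k_t$ lanes. The numbers of scales, lanes, tokens and moves are polynomial, and every choice is deterministic. ■

## 6. Worst-Case Instances

We now prove Theorem 2. In the instances below, different classes must reach the same place after different numbers of hops. One hub can serve all of them when paths may share nodes. Node-disjointness forces each class to use new edges.

Let $m\ge16$ and $L\ge m+2$. For $1\le j\le m$, put

$$H=2m^4,\qquad a_j=\lceil H/j\rceil,\qquad q_j=2^{H-a_j},\qquad Z=m^22^H,\qquad n_0=mZ2^H.$$

Then $q_1=1$, and $a_{j-1}-a_j\ge m^2+m$ for $j\ge2$.

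### 6.1. The Metric

The nodes are arranged in nested clusters whose diameters decrease along inclusions. The distance between two nodes is the diameter of the smallest cluster containing both. A cluster *owns* the nodes that lie in none of its subclusters.

The *upper clusters* form a complete binary tree of depth $H$, and those of depth $a<H$ have diameter $2^{-a}$. The top cluster owns $s$, and each upper cluster owns $q_m$ Steiner nodes. The clusters of depth $H$ are the *sites*. They have diameter $D=Z/(2^Hn_0q_m)$.

Each site contains $n_0$ *$m$-cells*. For $j\ge2$, each $j$-cell contains $q_j/q_{j-1}$ $(j-1)$-cells. Each 1-cell owns one Steiner node, called a *port*. Thus a $j$-cell contains $q_j$ ports.

Each $j$-cell is also generation 0 of a *fan*, a tree of further subclusters with generations $0,\dots,L-j-1$. The last generation consists of single terminals of requirement $q_j$. Each cluster of an intermediate generation owns $q_j$ Steiner nodes.

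The remaining parameters are fixed from the top down. Let $Y$ be the $l$-th cell or nonterminal fan cluster treated, and let $\delta$ be the diameter of its parent. Give $Y$ more than $mZ/\delta$ children in its fan. Then choose its diameter below $\delta$, and so small that $q_m$ edges of that weight for each such child cost at most $2^{-l}Z$ in total.

### 6.2. An Edge-Disjoint Solution and a Fractional Solution

In each site choose one owned node as a *hub*. For each $j$, select $q_j$ owned Steiner nodes in every upper cluster of depth $a_j,2a_j,\dots,(j-1)a_j$. Join the nodes at the first of these depths to $s$. At each later depth, match them to the selected nodes of the ancestor at the preceding depth. Join each hub to the selected nodes of its ancestor at the last depth, or to $s$ if $j=1$.

Each of these $j$ layers costs at most $q_j2^{a_j}=2^H$. So all layers together cost at most $Z$.

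Join each hub to all ports of its site, which costs $Z$. In each fan, continue from the $q_j$ ports by matchings from one generation to the next, ending with $q_j$ edges to each terminal. This costs at most $Z$.

A terminal of requirement $q_j$ now has $q_j$ edge-disjoint paths of $L$ edges, which share no inner node except the hub. Hence $\mathrm{OPT}_E\le3Z$.

Let $x$ be the average of this solution over uniform choices of the hubs. For a fixed terminal $t$, route its paths through distinct owned nodes of the site, chosen uniformly at random. This gives node-disjoint paths, and each edge $e$ is used with probability at most $x(e)$. Supersets of feasible sets are feasible, so $x\in\Pi_t$. The weight of $x$ is at most $3Z$.

### 6.3. Node-Disjoint Solutions

It remains to show that $\mathrm{OPT}_N\ge mZ/4$. Let $F$ be a node-disjoint solution. We may assume that it weighs at most $mZ$.

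For a site $W$ and a node $v$, let $\ell_W(v)$ be the depth of the smallest upper cluster containing both. The *stride* of an edge is the absolute difference of $\ell_W$ at its ends. An edge of positive stride has weight $2^{-b}$, where $b$ is the smaller of the two values.

For an integer $\tau\ge1$, such an edge has stride at least $\tau$ for at most a fraction $2\cdot2^{-b-\tau}$ of the sites. So, on average over the sites, $F$ has at most $2m^32^{H-\tau}$ edges of stride at least $\tau$.

Let $E_j(W)$ be the set of edges of $F$ of stride at least $a_j+m$. Let $U_j(W)$ be the set of nodes of $W$ incident with an edge of $F$ of stride at least $a_j-m^2$, and put $U_0(W)=\emptyset$. The sets $U_j(W)$ increase with $j$, and

$$\operatorname{average}_W\bigl(|E_j(W)|+|U_{j-1}(W)|\bigr)\le4m^32^{-m}q_j\le q_j/2.\tag{6.12}$$

An edge leaving a site weighs at least $2^{1-H}$, so $F$ has at most $n_0/2$ such edges. In each site we can therefore choose $n_0/2$ $m$-cells that have no edge of $F$ leaving the site. Let $Y$ be a $j$-cell contained in a chosen $m$-cell of $W$.

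Fewer edges of $F$ leave $Y$ than $Y$ has children in its fan. So some child has no edge to the outside of $Y$. Repeating this gives a chain
$$Y=Y_0\supset Y_1\supset\dots\supset Y_{L-j-1}=\{t\}$$
in which no edge of $F$ joins $Y_{g+1}$ to the outside of $Y_g$. Each of the $q_j$ paths of $t$ must therefore reach $Y$ within $j+1$ edges. Its first node in $W$ lies outside the chosen $m$-cell, so it reaches $W$ within $j$ edges.

Consider such a path that avoids $E_j(W)$. During its first $j-1$ edges, $\ell_W$ is at most

$$(j-1)(a_j+m)\le H-(a_j-m^2)<H.$$

Hence its $j$-th edge enters $W$ at a node of $U_j(W)$. Its next edge has weight $D$ and ends in $Y$.

The paths are node-disjoint, so at most $|E_j(W)|+|U_{j-1}(W)|$ of them meet $E_j(W)$ or $U_{j-1}(W)$. Each of the others supplies a different edge of weight $D$ from $U_j(W)\setminus U_{j-1}(W)$ to $Y$.

These edges are also different for different pairs $(j,Y)$. Indeed, no node of $U_j(W)$ lies in a chosen cell, so one end of the edge determines $j$, and the other end then determines $Y$. Each $m$-cell contains $q_m/q_j$ $j$-cells. By (6.12), the weight of $F$ is at least

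$$D\cdot2^H\cdot\frac{n_0}{2}\sum_{j=1}^m\frac{q_m}{q_j}\cdot\frac{q_j}{2}=\frac{mZ}{4}.$$

This proves Theorem 2. ■

## 7. Conclusion

For rooted demands, metric weights and a common hop limit, we have shown that the worst-case cost of node-disjointness and the integrality gap of the flow relaxation are both $\Theta(\min\{L,m\})$. The upper bound is attained by a polynomial algorithm. Inequalities that involve one terminal at a time cannot improve the order of the gap.

Several questions remain. We do not know whether a relaxation coupling several terminals gives a constant-factor approximation when both $L$ and $m$ are unbounded. In terms of the largest requirement $k\ge2$ alone, our results place the gap between $\Omega(\log^{1/4}k)$ and $O(\log k)$. It would also be useful to obtain a small constant for $L=3$.
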